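# Consistent Demand Estimation with Unobserved Lost Sales: One Spare Time Bin Suffices for Almost All Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subramanian and Harsha estimate logit demand and a covariate-dependent arrival rate from censored sales by loss minimization (LM). Their consistency theorem assumes that a nonlinear system involving the unknown parameters has a unique solution. We show that this is not enough, and give a necessary and sufficient condition for near-optimal LM solutions to be consistent. Our main result replaces that condition by a rank count on the data, called the slack. Suppose every choice has its own price with a nonzero coefficient, and prices do not affect arrivals. Assortments and other features may be arbitrary, and competitors' sales may be hidden. For almost all prices, a slack of at least one gives consistency and a negative slack rules out identification. Positive slack can be tested in polynomial time.

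We then let the number of bins $T$ grow, with bounded, i.i.d., non-collinear features, continuously distributed prices and bounded fourth moments of sales. With the L1 or L2 loss, LM is consistent whenever the exposure $N$ per bin grows. With the L2 loss it has a centered normal limit when $T=o(N)$, and this range cannot be enlarged. A Poisson-loss version is consistent and asymptotically normal for every $N$, and is efficient under Poisson arrivals.

*Key words:* discrete choice, censored demand, identification, consistency, asymptotic normality

## 1. Introduction

A seller who records only purchases cannot tell directly whether a slow week brought few customers or many customers who bought nothing. The two explanations call for different pricing and assortment decisions. Subramanian and Harsha (2021), henceforth SH, separate them by imputing the lost sales inside a loss minimization (LM) problem, which they solve as a mixed-integer program.

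The guarantee behind this method is their Theorem 1: with finitely many time bins, LM is consistent as the exposure per bin grows. The theorem rests on their Assumption 2, which requires a nonlinear system built from the true parameters to have only one solution. SH note that they could not reduce this to a usable condition. They also leave open infinitely many feature vectors, asymptotic normality and efficiency. (We follow the statements and numbering of their 2019 preprint.) This paper addresses each of these questions.

**Contributions:** Theorem 1 gives the exact condition under which all near-optimal LM solutions are consistent. Beyond uniqueness, it excludes perfect fits that are approached as the parameters diverge. Proposition 1 shows that this matters: SH's assumptions can hold while their conclusion fails.

Theorem 2, our main result, removes the need to assume the condition when choices have nonzero price coefficients and prices do not affect arrivals. We define an integer, the slack, from the ranks of the feature matrices. For almost all prices, the condition holds if the slack is positive and fails if it is negative. The theorem allows hidden competitors, so it also replaces Assumption 3 in SH's Theorem 2. In the standard multi-product model, Corollary 1 gives the exact answer: with $l$ arrival coefficients one needs $l+2$ bins, or two bins with equal arrival features.

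Theorems 3 and 4 give rates, limit laws and efficiency. They cover both finite designs and bounded i.i.d. features with continuously distributed prices. In the second case, the only further identification requirement is that the features are not collinear. None of our results restricts the parameters to a compact set.

### 1.1. Background and related literature review

**Estimation from censored sales:** Talluri and van Ryzin (2004) and Newman et al. (2014) estimate choice models with a constant arrival rate. Abdallah and Vulcano (2021) let the rate vary and use outside information on market share. Cho et al. (2024) avoid aggregating transactions, and Li et al. (2025) address the endogeneity created by revenue management. Wang et al. (2026) identify a common Poisson rate from stockouts. In industrial organization, Zhang (2024) identifies a market size model from exogenous variation across markets, and Bugni et al. (2026) study identified sets when outside shares are missing. Our question is which finite collections of bins determine a covariate-dependent arrival rate.

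**Thinned count models:** With one product, the model is the Poisson-logistic model. Papadopoulos and Santos Silva (2012) found a reflection symmetry that defeats identification when the intensity includes all the logit covariates. Mottier et al. (2026) prove identification for a constant intensity and one covariate taking four values, and do not give a criterion for several covariates.

**Generic identification:** Sontag (1996, 2002) showed that $r+1$ generic experiments separate a given parameter of an $r$-parameter analytic model from all parameters distinguishable from it. Alberti et al. (2026) extend this principle. Sontag (2026) allows prescribed experiments, assuming a Jacobian condition at every parameter they fail to exclude. We borrow Sontag's device of bounding the dimension of an incidence set. These results do not apply directly, because each of our bins has arbitrary fixed features and a wrong parameter may fit some bins at every price. We must also exclude solutions at infinity. The role of one spare equation resembles that of redundancy in graph rigidity (Hendrickson 1992).

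Table 1 compares our guarantees with those of SH.

| Property | SH | This paper |
|---|---|---|
| Identification | Assumed through a nonlinear system | Exact condition; rank count for almost all prices |
| Diverging parameters | Not treated | Characterized |
| Feature vectors | Finitely many | Finitely many, or i.i.d. with continuous prices |
| Rate and limit law | Open | Theorem 3 |
| Fixed exposure with zero sales | Heuristic adjustment | Consistent under the Poisson loss |
| Efficiency | Open | Attained by the Poisson loss under Poisson arrivals |

**Table 1.** Guarantees for LM estimation.

## 2. Logit demand with censored choices

In bin $t\in\mathcal T=\{1,\dots,T\}$ the seller offers a nonempty set $S_t$ of products and observes their sales. Customers may also pick a competitor's product from a possibly empty set $H_t$, or the no-purchase option $\emptyset$. These choices are not observed. Let $\mathcal C_t=S_t\cup H_t\cup\{\emptyset\}$.

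Choice $j$ has observed features $X_{jt}\in\mathbb R^k$, with $X_{\emptyset t}=0$. The arrival features are $Y_t\in\mathbb R^l$. For $\theta=(\beta,\gamma)$, the shares and the mean sales per unit time are

$$
q_{jt}(\beta)=\frac{e^{\beta^\top X_{jt}}}{\sum_{i\in\mathcal C_t}e^{\beta^\top X_{it}}},\qquad
\mu_{mt}(\theta)=e^{\gamma^\top Y_t}q_{mt}(\beta),\quad m\in S_t. \tag{2.1}
$$

Stacking the product-specific coefficients of SH gives this form, which also permits shared coefficients. We assume that the $Y_t$ span $\mathbb R^l$ and contain a constant. We also assume that the utilities have an intercept, meaning that some $b_1$ satisfies $b_1^\top X_{jt}=1$ for all $j\ne\emptyset$, whatever the prices.

Write $F_{mt}=\ln\mu_{mt}$. The vector $F_t$ collects the entries of bin $t$, and $F$ collects all bins. The true parameter is $\theta^*$, and a star marks quantities evaluated there. Let $J$ be the Jacobian of $F$ at $\theta^*$, with blocks $J_t$.

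## 3. Estimation from finitely many time bins

### 3.1. The estimator

Each bin covers $N$ units of time and records sales $s_{mt}$. To take logarithms we set $y_{mt}=\ln(\max\{s_{mt},\tfrac12\}/N)$.

LM imputes positive sales for every unobserved choice. It then penalizes two kinds of residual: the log sales ratio of choice $j$ to $\emptyset$ minus $\beta^\top X_{jt}$, and the log total arrival rate minus $\gamma^\top Y_t$. It is convenient to use these residuals $r_t$ as the variables. Define

$$
M_t\theta=\big(\gamma^\top Y_t,(\beta^\top X_{jt})_{j\in S_t\cup H_t}\big),\qquad
G_t(a,\eta)_m=a+\eta_m-\ln\Big(1+\sum_{j\in S_t\cup H_t}e^{\eta_j}\Big),
$$

so that $F_t(\theta)=G_t(M_t\theta)$. A positive sales vector on $\mathcal C_t$ is determined by its log total and its log ratios. Hence SH's continuous problems LM-C (no competitors) and Comp-LM-C both take the form

$$
\min_{\theta,r}\ \sum_{t}\sum_i\mathcal L[r_{it}]\qquad\text{subject to}\qquad G_t(M_t\theta+r_t)=y_t\quad\forall t\in\mathcal T. \tag{LM}
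$$

The loss $\mathcal L$ is convex and nonnegative, and vanishes only at zero.

### 3.2. An exact condition for consistency

Sales ratios reveal utility differences among the seller's products. They cannot detect a change of $\beta$ in the space

$$
\mathcal V=\{b\in\mathbb R^k:\ \text{for each } t,\ b^\top X_{mt}\text{ has the same value } v_t \text{ for all } m\in S_t\}.
$$

For $\delta=(b,g)\in\mathcal V\times\mathbb R^l$, put $u_t=g^\top Y_t$ and $z_{jt}(\delta)=b^\top X_{jt}-v_t-u_t$. Then (2.1) gives

$$
\exp\big(F^*_{mt}-F_{mt}(\theta^*+\delta)\big)=\sum_{j\in\mathcal C_t}q^*_{jt}\,e^{z_{jt}(\delta)}. \tag{3.1}
$$

**Assumption A.** *If $\delta,\delta^\circ\in\mathcal V\times\mathbb R^l$ satisfy $z_{jt}(\delta^\circ)\le0$ for all $j,t$ and*

$$
\sum_{j:\ z_{jt}(\delta^\circ)=0}q^*_{jt}\,e^{z_{jt}(\delta)}=1\qquad\forall t\in\mathcal T, \tag{3.2}
$$

*then $\delta=\delta^\circ=0$.*

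The case $\delta^\circ=0$ says that no other parameter produces the true mean sales. This is what SH's assumptions express. A nonzero $\delta^\circ$ is a direction along which the parameters can diverge while the fit becomes perfect.

**Theorem 1.** *Fix the bins and suppose that $y\to F^*$ as $N\to\infty$. The following are equivalent.*

1. *Assumption A holds.*
2. *Every sequence of feasible points of (LM) whose objective is within $o(1)$ of the infimum has $\theta\to\theta^*$.*

*In that case the imputed shares also converge to the true shares.*

All proofs are in Appendix A. The extra requirement in Assumption A is not an artifact of admitting near-optimal solutions.

**Proposition 1.** *Take four products with intercepts only, no competitors, and four bins with $S_t=\{1,\dots,t\}$ and $Y_t=(1,\ln\frac t{t+1})$. Let $\theta^*=0$ and let arrivals be Poisson. Then SH's Assumptions 1 and 2 hold. Yet, for the L1 and L2 losses, there is a neighborhood of $\theta^*$ that contains no optimal solution of (LM) with probability bounded away from zero as $N\to\infty$.*

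Part 3 of SH's Theorem 1 therefore needs a stronger hypothesis. Its proof extracts a convergent subsequence of lost shares in $(0,1)$, but the limit can be an endpoint.

### 3.3. A rank count that implies the condition

Call the design *regular* at $\theta^*$ if Assumption A holds and $J$ has full column rank. We now decide regularity from the features alone, for almost all prices.

**Assumption B.** *For each $j\in S_t\cup H_t$ we have $X_{jt}=X^0_{jt}+p_{jt}d_{jt}$, where $p_{jt}$ is a scalar price and $\beta^{*\top}d_{jt}\ne0$. The vectors $X^0_{jt}$, $d_{jt}$ and $Y_t$ do not depend on the prices.*

Let $p\in\mathbb R^n$ collect the prices, which may be measured in logarithms. The other features may be discrete, and may appear in both utilities and arrivals.

For a set of bins $B\subset\mathcal T$, consider the coefficient changes that are invisible outside $B$:

$$
\mathcal U(B)=\{g:\ g^\top Y_t=0\ \ \forall t\notin B\},\qquad
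\mathcal V(B)=\{b\in\mathcal V:\ b^\top X_{jt}=0\ \ \forall t\notin B,\ j\in\mathcal C_t\}.
$$

Each bin in $B$ supplies one equation (3.1) for detecting these changes. We define the *slack* as the smallest surplus of equations over unknowns:

$$
\Gamma(B)=|B|-\dim\mathcal U(B)-\dim\mathcal V(B),\qquad
\sigma=\min\{\Gamma(B):\ \mathcal V(B)\ne\{0\}\}. \tag{3.3}
$$

The slack depends on the observed features, including the prices, but not on $\theta^*$.

**Theorem 2.** *Fix the assortments, the non-price features and $\theta^*$, and let Assumption B hold.*

1. *For each integer $i\ge1$, the prices at which $\sigma\ge i$ but the design is not regular form a set of dimension at most $n-i$. In particular, LM is consistent for almost every $p$ with $\sigma\ge1$.*
2. *Suppose the prices are independent and none takes any single value with probability above $1/Q$. Then the set in part 1 has probability at most $CQ^{-i}$, where $C$ depends only on $k$, $l$ and the sets $S_t,H_t$.*
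3. *For almost every $p$ with $\sigma\ge k+1$, the design is regular simultaneously at all parameters with nonzero price coefficients.*
4. *For almost every $p$ with $\sigma<0$, the point $\theta^*$ lies on a curve of parameters that all give the same mean sales.*

Part 2 covers discrete price ladders, and shows that each additional unit of slack gains a factor $1/Q$ in the bound. In the situation of part 4, Poisson sales have the same law along the whole curve, so no estimator is consistent at all of its points.

**Corollary 1.** *Let Assumption B hold, with no competitors.*

1. *Suppose there is one product, $T\ge\max\{k,l\}$, any $k$ of the $X_t$ are linearly independent, and so are any $l$ of the $Y_t$. Then $\sigma=T-k-l$.*
2. *Suppose $\dim\mathcal V=1$ for some price vector. Then the design is regular for almost every $p$ if and only if $T\ge l+2$ or two bins have the same $Y_t$. Otherwise, on a set of prices of positive measure, a second parameter gives the true mean sales.*

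Part 2 applies, for example, when two or more products are offered in each of $T\ge3$ bins, each with its own intercept and price coefficient. The number of bins needed does not grow with the number of products. The case $T=l+1$ has slack zero, so the threshold $\sigma\ge1$ in Theorem 2 cannot be lowered.

**Remark 1 (Testing the slack).** The map $\Gamma$ is submodular, because $\mathcal V(B\cap B')=\mathcal V(B)\cap\mathcal V(B')$ and $\mathcal V(B\cup B')\supset\mathcal V(B)+\mathcal V(B')$, and likewise for $\mathcal U$. It thus has a largest minimizer $\hat B$. For rational data, $\hat B$ can be found in polynomial time by minimizing the submodular function $\Gamma(B)-|B|/(T+1)$ (Grötschel et al. 1981). Since $\Gamma(\emptyset)\le0$, and $\Gamma(B)\ge0$ whenever $\mathcal V(B)=\{0\}$, we have $\sigma\ge1$ exactly when $\mathcal V(\hat B)=\{0\}$.

**Remark 2 (Assumption B).** Neither the exclusion of prices from arrivals nor the nonzero coefficient can simply be dropped. With one product and $Y_t=X_t$, the parameters $(\beta,\gamma)$ and $(-\beta,\gamma+\beta)$ give the same sales for any number of bins (Papadopoulos and Santos Silva 2012). If the product's utility is constant, the two intercepts can be traded against each other.

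## 4. Limit laws and infinitely many feature vectors

**Assumption C.** *Given the features, the bins are independent. The vector $s_t$ is a sum of $N$ i.i.d. vectors of counts whose law depends only on the features of bin $t$. These vectors have mean $\mu^*_t$, covariance $\Sigma_t$ and uniformly bounded fourth moments. One of the following regimes applies.*

- *(F) The bins are fixed, the design is regular, and $N\to\infty$.*
- *(G) $T\to\infty$, and $N=N_T\ge1$ is any sequence. The features and choice sets are i.i.d. across bins, with bounded features and a finite universe of choices. Assumption B holds, and the prices have a density given the other features. The matrices $\mathbb E[Y_tY_t^\top]$ and $\mathbb E[\sum_jX_{jt}X_{jt}^\top]$ are nonsingular.*

Regime (G) does not assume identification. We derive it from Theorem 2.

Let $\langle\cdot\rangle$ denote the average over bins. Put $\varepsilon_t=s_t/N-\mu_t^*$ and $D_t=\operatorname{diag}(\mu^*_t)$. Let $R_t$ be the Jacobian of $G_t$ at $M_t\theta^*$, and put $W_t=(R_tR_t^\top)^{-1}$. For the weights $A=W$ or $A=D$, define

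$$
\zeta(A)=\langle J_t^\top A_tJ_t\rangle^{-1}\langle J_t^\top A_tD_t^{-1}\varepsilon_t\rangle,
$$

$$
V(A)=\lim\ \langle J_t^\top A_tJ_t\rangle^{-1}\langle J_t^\top A_tD_t^{-1}\Sigma_tD_t^{-1}A_tJ_t\rangle\langle J_t^\top A_tJ_t\rangle^{-1}.
$$

**Theorem 3.** *Let Assumption C hold, and let $\hat\theta$ be any optimal solution of (LM).*

1. *If $N\to\infty$ and the loss is L1 or L2, then $\hat\theta$ exists with probability tending to one and $\hat\theta-\theta^*=O_p(N^{-1/2})$, however fast $T$ grows.*
2. *If $N\to\infty$ and the loss is L2, then $\hat\theta-\theta^*=\zeta(W)+O_p(1/N)$. If also $T=o(N)$, then $\sqrt{NT}(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,V(W))$.*
3. *Consider regime (G) with one product, no competitors, Poisson arrivals and the L2 loss. If $N\to\infty$ and $\liminf T/N>0$, then $N\langle W_tJ_t\rangle(\hat\theta-\theta^*-\zeta(W))$ converges in probability to a negative constant, so the centered limit in part 2 fails. If $N$ is fixed and $N\mu_t^*\le1/4$ almost surely, then $\hat\theta$ is inconsistent.*

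The bias in part 3 is of the kind described by Neyman and Scott (1948). It comes from taking logarithms of counts and imputing a lost share in every bin. It disappears under the Poisson loss

$$
\min_{\theta\in\mathbb R^{k+l}}\ \sum_t\sum_{m\in S_t}\big[N\mu_{mt}(\theta)-s_{mt}F_{mt}(\theta)\big], \tag{LM-P}
$$

which needs no adjustment for zero sales.

**Theorem 4.** *Under Assumption C, (LM-P) has an optimal solution with probability tending to one, and any such solution $\tilde\theta$ satisfies*

$$\sqrt{NT}(\tilde\theta-\theta^*)\Rightarrow\mathcal N(0,V(D)).$$

*In regime (G) this holds for every sequence $N_T$, including $N=1$. Under Poisson arrivals, $V(D)$ is the inverse Fisher information and $V(W)\succeq V(D)$. Equality holds if and only if one matrix $K$ satisfies $W_tJ_t=D_tJ_tK$ in every bin (almost surely in regime (G)).*

Problem (LM-P) is Poisson pseudo-maximum likelihood, whose local theory is classical (Gourieroux et al. 1984). The new part of Theorem 4 is that the global optimizer is consistent in regime (G), with neither assumed identification nor a compact parameter space.

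**Remark 3.** Without competitors, (LM-P) keeps the structure that SH exploit. Introduce lost shares $f_t\in(0,1)$ and minimize

$$
\sum_t\Big[Ne^{\gamma^\top Y_t+\ln(1-f_t)}-\sum_ms_{mt}(\gamma^\top Y_t+\beta^\top X_{mt}+\ln f_t)\Big]
\quad\text{s.t.}\quad \ln\sum_me^{\beta^\top X_{mt}}\le\ln\frac{1-f_t}{f_t}.
$$

The objective decreases strictly in $f_t$, so each constraint binds and we recover (LM-P). Piecewise linear approximation of $\ln f_t$ and $\ln(1-f_t)$ gives a mixed-integer convex program with one SOS2 set per bin.

### 4.1. Implications and limits

Before fitting a model with continuously varying prices, a seller can test the slack. When bins are numerous relative to the exposure in each, (LM-P) should be preferred for inference.

Our results concern the continuous problems and their global or near-global optima. We do not analyze discretization error or heuristics. At slack zero, the count alone does not decide consistency, and we resolve that case explicitly only in Corollary 1(2). Designs without prices are covered by Theorem 1 and, when regular, by regime (F), but not by Theorem 2.

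## Appendix A: Proofs

We use two bounds throughout. Since log-sum-exp is 1-Lipschitz in the maximum norm, every feasible point of (LM) satisfies

$$
\|y_t-F_t(\theta)\|_\infty\le3\|r_t\|_\infty. \tag{A.1}
$$

Conversely, every $\theta$ has feasible residuals with

$$
\|r_t\|_\infty\le2\|y_t-F_t(\theta)\|_\infty. \tag{A.2}
$$

To see this, put $e=y_t-F_t(\theta)$ and $\bar e=\ln\big(\sum_{S_t}q_{mt}(\beta)e^{e_m}/\sum_{S_t}q_{mt}(\beta)\big)$. Take the arrival residual to be $\bar e$, the product residuals to be $e_m-\bar e$, and the competitor residuals to be zero. The logit denominator is unchanged, so the constraint holds.

### A.1. Proof of Theorem 1

By (A.2) at $\theta^*$, the infimum of (LM) tends to zero. By (A.1) and (A.2), statement 2 is then equivalent to the property

$$
F(\theta^i)\to F^*\quad\Longrightarrow\quad\theta^i\to\theta^*. \tag{A.3}
$$

**Necessity.** If $(\delta,\delta^\circ)\neq0$ violates Assumption A, take $\theta^i=\theta^*+\delta+i\delta^\circ$. By (3.1), $F(\theta^i)\to F^*$, but $\theta^i\not\to\theta^*$.

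**Sufficiency.** Let $F(\theta^*+\delta^i)\to F^*$, with $\delta^i=(b^i,g^i)$. Differences within a bin give $b^{i\top}(X_{mt}-X_{m't})\to0$, so the distance from $b^i$ to $\mathcal V$ tends to zero. As $F$ is Lipschitz, we may assume $b^i\in\mathcal V$.

By (3.1), each $z_{jt}(\delta^i)$ is bounded above. Any subsequence has a further subsequence along which each of them tends to a finite limit or to $-\infty$. Let $I$ be the set of pairs $(j,t)$ with a finite limit. Let $\Pi$ be the linear map $\delta\mapsto(z_{jt}(\delta))_{(j,t)\in I}$ on $\mathcal V\times\mathbb R^l$, with pseudoinverse $\Pi^+$. Write

$$\delta^i=\Pi^+\Pi\delta^i+\delta^{\circ i}.$$

The first term converges to some $\delta$. The second has $z_{jt}=0$ on $I$ and $z_{jt}\to-\infty$ off $I$. Passing to the limit in (3.1) shows that $(\delta,\delta^{\circ i})$ satisfies the hypotheses of Assumption A for all large $i$. Both vectors therefore vanish, and $\delta^i\to0$. This proves (A.3).

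The imputed shares are the logit shares at $M_t\theta+r_t$, so they converge as well. □

### A.2. Proof of Proposition 1

Here $\mu^*_{mt}=1/(t+1)$. SH's Assumption 1 holds with their sets $K_m=\{4\}$.

Put $g=\gamma-\gamma^*=(g_0,g_1)$. The system in their Assumption 2 says that, for some $c>-1$, the function

$$
x\mapsto\ln\frac{x+1+c}{x+1}-g_0-g_1\ln\frac x{x+1}
$$

vanishes at $x=1,2,3,4$. Its derivative is a nonvanishing function times $cx+g_1(x+1+c)$. By Rolle's theorem this linear polynomial is zero. Hence $c=g_1=g_0=0$, and their Assumption 2 holds.

For $\epsilon>0$, let $\theta(\epsilon)$ have $\beta_m=-\ln\epsilon$ and $\gamma=(0,1)$. Then

$$
F_{mt}(\theta(\epsilon))=F^*_{mt}-\ln(1+\epsilon/t)=F^*_{mt}+\epsilon\xi_{mt}+O(\epsilon^2),\qquad \xi_{mt}=-1/t.
$$

We claim that the matrix $[J,\xi]$ has full column rank. Suppose $J\delta+a\xi=0$. Bin 4 forces all entries of $b$ to equal some $v$. Then

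$$g_0+g_1\ln\frac x{x+1}+\frac v{x+1}-\frac ax$$

has four positive zeros. The numerator of its derivative, $g_1x(x+1)-vx^2+a(x+1)^2$, has three zeros and so vanishes identically. This gives $a=v=g_1=g_0=0$, proving the claim.

Consequently there are $c_0,\rho>0$ such that $\|F(\theta)-F^*-\epsilon\xi\|_\infty\ge c_0\epsilon$ whenever $\|\theta-\theta^*\|\le\rho$ and $0<\epsilon\le\rho$.

Set $\epsilon=N^{-1/2}$ and fix a small $\eta>0$. By the central limit theorem, the event $\|y-F^*-\epsilon\xi\|_\infty\le\eta\epsilon$ has a positive limiting probability. On this event, (A.1) shows that every feasible point with $\|\theta-\theta^*\|\le\rho$ has a residual of size at least $(c_0-\eta)\epsilon/3$. By (A.2), for large $N$ the point $\theta(\epsilon)$ is feasible with all 14 residuals of size at most $3\eta\epsilon$. For small $\eta$, its objective is strictly lower. □

### A.3. Proof of Theorem 2

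The sets below are definable in the real field with exponentiation, which is o-minimal (Wilkie 1996). We use the following facts (van den Dries 1998, Chapters 3 and 4).

- Projection does not increase dimension.
- A set whose fibers over a $d$-dimensional base have dimension at most $d'$ has dimension at most $d+d'$.
- A subset of $\mathbb R^n$ with empty interior has dimension below $n$ and Lebesgue measure zero.
- The members of a definable family split into a bounded number of cells, and a $d$-dimensional cell projects injectively onto some $d$ coordinates.

**Witnesses.** Call $\delta=(b,g)\in\mathcal V\times\mathbb R^l$ a *witness* at $p$ if

$$
\sum_{j\in\mathcal C_t}q^*_{jt}\,\varphi_{jt}(z_{jt}(\delta))=0\qquad\forall t, \tag{A.4}
$$

where each $\varphi_{jt}(z)$ is one of the functions $e^z-1$, $-1$ and $z$, and is the same function for all $j\in S_t$.

**Lemma 1.** *A design that is not regular has a witness with $b\ne0$.*

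*Proof.* We have $J\delta=0$ exactly when $b\in\mathcal V$ and (A.4) holds with $\varphi(z)=z$. A solution of (3.2) satisfies (A.4) with $\varphi_{jt}(z)=e^z-1$ where $z_{jt}(\delta^\circ)=0$, and with $\varphi_{jt}=-1$ elsewhere.

If $J\delta=0$, or if (3.2) holds with $\delta^\circ=0$, then $b=0$ implies $u_t=0$ for all $t$ and so $\delta=0$.

Now let $\delta^\circ=(b^\circ,g^\circ)\ne0$. By (3.2), every bin has some $z_{jt}(\delta^\circ)=0$. So $b^\circ=0$ would force $g^\circ=0$, and therefore $b^\circ\neq0$. Every $\delta+\tau\delta^\circ$ solves (3.2), and for a suitable $\tau$ its first component is nonzero. □

**Patterns.** Given $\delta$, let $P_t=\{m\in S_t:\ b^\top d_{mt}\ne0\}$. Call bin $t$ *silent* if all of the following hold:

- $P_t\ne S_t$ and $g^\top Y_t=0$;
- $b^\top X^0_{mt}=0$ for all $m\in S_t\setminus P_t$;
- $b^\top X^0_{ct}=b^\top d_{ct}=0$ for all $c\in H_t$.

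Let $B$ be the set of bins that are not silent, and call $(P,B)$ the *pattern* of $\delta$. There are finitely many patterns.

For a fixed pattern, let $\Lambda$ be the linear space of all $(b,g)$ with three properties. First, $b^\top d_{mt}=0$ on $S_t\setminus P_t$. Second, $b^\top X^0_{mt}$ is constant on $S_t\setminus P_t$. Third, the equalities defining silence hold for $t\notin B$. The space $\Lambda$ contains every witness with this pattern, and it does not depend on $p$.

Put $h_t=\min\{|P_t|,|S_t|-1\}$ and $h=\sum_th_t$. On $\Lambda$, at any fixed $p$, the requirement $b\in\mathcal V$ amounts to $h$ linear equations. Their solutions lie in $\mathcal V(B)\times\mathcal U(B)$. Hence, at every $p$,

$$
\dim\Lambda\le h+\dim\mathcal V(B)+\dim\mathcal U(B)=h+|B|-\Gamma(B). \tag{A.5}
$$

**Lemma 2.** *For a fixed $\delta\in\Lambda$ with pattern $(P,B)$, the prices at which $\delta$ is a witness form a set of dimension at most $n-h-|B|$.*

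*Proof.* Fix the functions $\varphi_{jt}$, for which there are finitely many choices. Different bins involve different prices, so we work in one bin and drop the index $t$.

The requirement that $b^\top X_m$ be constant on $S$ confines the prices to an affine space of codimension $h_t$. If $P\ne S$, then $v$ is fixed, and the prices in $(S\setminus P)\cup H$ are coordinates on this space. If $P=S$, then $v$ and the prices in $H$ are coordinates, with $p_m=(v-b^\top X_m^0)/(b^\top d_m)$ for $m\in S$.

Put $a_j=e^{\beta^{*\top}X_j}$. Dividing (A.4) by $q^*_\emptyset$ gives $\Psi=0$, where

$$
\Psi=\varphi_S(-u)\sum_{m\in S}a_m+\varphi_\emptyset(-u-v)+\sum_{c\in H}a_c\,\varphi_c(b^\top X_c-v-u).
$$

The function $\Psi$ is analytic on the affine space. It suffices to show that $\Psi\equiv0$ forces the bin to be silent, since then each bin in $B$ lowers the dimension by one more.

Suppose $\Psi\equiv0$. A competitor price $p_c$ occurs in only one term, which has the form $Ce^{\alpha p_c}\varphi_c(z^0+z^1p_c)$ with $C>0$ and $\alpha\ne0$. This term must be constant in $p_c$. The functions $1$, $x$ and $e^{\lambda x}$, for distinct $\lambda\ne0$, are linearly independent. So $\varphi_c$ is not the constant $-1$, and $z^0=z^1=0$. Thus every competitor term vanishes, and

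$$
b^\top X_c-v-u\equiv0\qquad\forall c\in H. \tag{A.6}
$$

*Case $P=S$.* Here $v$ is a free coordinate, so (A.6) forces $H$ to be empty. Each $a_m$ equals $C_me^{\lambda_mv}$ with $\lambda_m=\beta^{*\top}d_m/b^\top d_m\ne0$. The term $\varphi_\emptyset(-u-v)$ is one of $e^{-u}e^{-v}-1$, $-1$ and $-u-v$. It contributes a constant $-1$ or a term $-v$ that nothing else cancels. This contradicts $\Psi\equiv0$.

*Case $P\ne S$.* The sum $\sum_ma_m$ varies with any price in $S\setminus P$. Hence $\varphi_S(-u)=0$, which gives $u=0$. Then $\varphi_\emptyset(-v)=0$, which gives $v=0$. Finally, (A.6) gives $b^\top X^0_c=b^\top d_c=0$ for all $c\in H$. The bin is silent. □

**Proof of part 1.** Suppose that $\sigma\ge i$ at $p$ and the design is not regular. Lemma 1 gives a witness with $b\ne0$. For its pattern, $b\in\mathcal V(B)$, so $\Gamma(B)\ge i$. By (A.5),

$$\dim\Lambda\le h+|B|-i.$$

This inequality does not involve $p$. For each pattern satisfying it, Lemma 2 shows that the pairs $(\delta,p)$, with $\delta$ a witness of that pattern at $p$, form a set of dimension at most

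$$\dim\Lambda+n-h-|B|\le n-i.$$

Project onto $p$ and take the union over patterns. Consistency follows from Theorem 1.

**Proof of part 2.** The exceptional sets form a definable family indexed by $(\beta^*,X^0,d,Y)$. Each is therefore a union of at most $C$ cells of dimension at most $n-i$. On such a cell, some $n-i$ prices determine the other $i$. By independence, the cell has probability at most $Q^{-i}$.

**Proof of part 3.** Equation (A.4) depends on $\theta^*$ only through $\beta^*$. Repeat the count of part 1 for triples $(\beta^*,\delta,p)$ with $i=k+1$. The dimension is at most $k+n-(k+1)=n-1$.

**Proof of part 4.** Let $\rho$ be the largest rank of the Jacobian of $F$ over all parameters and prices, and let it be attained at $(\theta',p')$. Choose a $\rho$-dimensional subspace $\Theta$ on which that Jacobian is injective.

Fix a pattern. A vector in $\Lambda$ lies in the kernel of that Jacobian if it satisfies, at $p'$, the $h$ linear equations above and the $|B|$ equations $\sum_jq_{jt}(\beta')z_{jt}=0$ for $t\in B$. Therefore $\dim(\Lambda\cap\Theta)\le h+|B|$. The unit vectors of $\Lambda\cap\Theta$ then form a set of dimension at most $h+|B|-1$.

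By Lemma 2 and the same projection argument, for almost every $p$ no unit vector of $\Theta$ is a witness. For such $p$, the matrix $J$ is injective on $\Theta$. Since $\rho$ is the largest possible rank, $F$ has constant rank $\rho$ near $\theta^*$.

If also $\sigma<0$, choose $B$ with $\Gamma(B)<0$. The $|B|$ equations $\sum_jq^*_{jt}z_{jt}=0$, $t\in B$, have a nonzero solution in $\mathcal V(B)\times\mathcal U(B)$. This solution lies in the kernel of $J$, so $\rho<k+l$. By the constant rank theorem, the level set of $F$ through $\theta^*$ is locally a manifold of positive dimension. □

### A.4. Proof of Corollary 1

**Proof of part 1.** If $B$ omits $i$ bins, then $\dim\mathcal V(B)=(k-i)_+$ and $\dim\mathcal U(B)=(l-i)_+$. For $i<k$ this gives $\Gamma(B)=T-k-(l-i)_+$, which is smallest at $i=0$.

**Proof of part 2.** The space $\mathcal V$ is the kernel of a matrix that is affine in $p$. Hence $\mathcal V=\operatorname{span}(b_1)$ for almost every $p$. For such $p$, only $B=\mathcal T$ enters the minimum in (3.3), and $\sigma=T-l-1$. Theorem 2 settles the cases $T\ge l+2$ and $T=l$. Write $f_t=q^*_{\emptyset t}$.

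Suppose $Y_s=Y_t$ with $s\ne t$. For almost every $p$ we have $f_s\ne f_t$. A witness built in Lemma 1 has the same $u$, $v$ and functions $\varphi$ in both bins. The equation

$$(1-f)\varphi_S(-u)+f\varphi_\emptyset(-u-v)=0$$

then holds at two values of $f$. This forces $u=v=0$ and so $b=0$. By Lemma 1, the design is regular.

Finally, suppose $T=l+1$ and the $Y_t$ are distinct. Let $w\neq0$ satisfy $\sum_tw_tY_t=0$, so that $\sum_tw_t=0$. By (3.1), a second parameter gives the true mean sales whenever

$$\phi(c,f)=\sum_tw_t\ln(1+cf_t)$$

has a root $c>0$. Indeed, take $b=-\ln(1+c)\,b_1$, and take $g$ with $g^\top Y_t=\ln(1+cf_t)$ for all $t$.

Distinct exponentials are linearly independent, so some $g$ gives $\sum_tw_te^{-u_t}\ne0$, where $u_t=g^\top Y_t$. By raising the intercept we may assume that all $u_t>0$. Choose $c>\max_t(e^{u_t}-1)$ and set $f'_t=(e^{u_t}-1)/c\in(0,1)$. Then

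$$\phi(c,f')=0,\qquad c\,\partial_c\phi(c,f')=-\sum_tw_te^{-u_t}\ne0.$$

By the implicit function theorem, a positive root persists for all $f$ near $f'$. The map $p\mapsto f$ is continuous and onto $(0,1)^T$, so this happens on a nonempty open set of prices. □

### A.5. Proof of Theorem 3

Write $\Delta_t(\theta)=F_t(\theta)-F_t^*$.

**Lemma 3.** *There are $\pi,\kappa\in(0,1]$ such that, for every $\theta$, at least $\pi T$ bins satisfy*

$$
\|\Delta_t(\theta)\|_\infty\ge\kappa\min\{\|\theta-\theta^*\|,1\}. \tag{A.7}
$$

*In regime (G) this holds almost surely for all large $T$.*

*Proof.* A regular design has some $\kappa>0$ such that, for each $\theta$, at least one bin satisfies (A.7). Otherwise there is a sequence along which $\|F(\theta)-F^*\|_\infty/\min\{\|\theta-\theta^*\|,1\}\to0$. By (A.3) it converges to $\theta^*$, which contradicts the injectivity of $J$. This covers regime (F), with $\pi=1/T$.

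In regime (G), take a block of $T_0$ bins with $T_0$ large. With positive probability, its $Y_t$ span $\mathbb R^l$ and it contains $k+l+1$ disjoint groups of bins whose $X_{jt}$ each span $\mathbb R^k$. On this event, any $B$ with $\mathcal V(B)\ne\{0\}$ meets every group. So $|B|\ge k+l+1$, and $\sigma\ge1$.

Apply Theorem 2 conditionally on the non-price features. The block is regular with positive probability. Hence, for some fixed $\kappa>0$, it has the property of the first paragraph with positive probability. The strong law, applied to consecutive blocks, completes the proof. □

From now on we condition on the features. Letting $\theta\to\theta^*$ in Lemma 3 gives $\langle J_t^\top J_t\rangle\succeq\pi\kappa^2I$.

The Jacobian of $G_t$ has the form $R=[\mathbf 1,\ E-\mathbf 1q^\top]$, where $E$ selects the coordinates in $S_t$ and $q$ is the vector of shares of $S_t\cup H_t$. It has full row rank for every $q$ in the closed simplex. Thus $W_t$ is bounded and uniformly positive definite, and $R^\top(RR^\top)^{-1}R$ is a Lipschitz function of the argument of $G_t$.

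For $A=W$ or $D$, the vector $\zeta(A)$ is an average of $NT$ independent centered terms with bounded fourth moments. Lyapunov's theorem gives

$$
\sqrt{NT}\,\zeta(A)\Rightarrow\mathcal N(0,V(A)). \tag{A.8}
$$

Let $e_t=y_t-F_t^*$ and $x_t=D_t^{-1}\varepsilon_t$, so that $\mathbb E\|x_t\|^4=O(N^{-2})$. Where $x_{mt}\ge-1/2$, we have $e_{mt}=\ln(1+x_{mt})$. The complementary event has probability $O(N^{-2})$, and on it $|e_{mt}|=O(1+\ln N)$. Therefore, uniformly in $t$,

$$
\mathbb E\|e_t\|^2=O(1/N),\qquad \mathbb E\|e_t-x_t\|=O(1/N). \tag{A.9}
$$

The same split shows that $|e_{mt}|^3$, $|e_{mt}^2-x_{mt}^2|$ and $|e_{mt}-x_{mt}+x_{mt}^2/2|$ all have mean $O(N^{-3/2})$.

**Proof of part 1.** Let $\mathcal L[x]=|x|^a$ with $a\in\{1,2\}$. Consider any feasible point that is at least as good as the one given by (A.2) at $\theta^*$. It satisfies

$$\langle\|r_t\|^a\rangle\le C\langle\|e_t\|^a\rangle=O_p(N^{-a/2}).$$

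By (A.1), $\langle\|\Delta_t(\theta)\|^a\rangle$ obeys a bound of the same form. Lemma 3 then gives $\min\{\|\theta-\theta^*\|,1\}=O_p(N^{-1/2})$, uniformly over these points. With probability tending to one they form a compact set, so an optimum exists.

**Proof of part 2.** Let $\delta=\hat\theta-\theta^*$, and let $\hat R_t$ be the Jacobian of $G_t$ at $M_t\hat\theta+\hat r_t$. Since $\hat R_t$ has full row rank, there are Lagrange multipliers $\nu_t$ with

$$
\hat r_t=\hat R_t^\top\nu_t,\qquad\langle M_t^\top\hat r_t\rangle=0. \tag{A.10}
$$

Put $\omega_t=\|\delta\|^2+\|\hat r_t\|^2$. The first equation says that $\hat r_t$ is fixed by the projection onto the row space of $\hat R_t$. By the Lipschitz property above,

$$\hat r_t=R_t^\top W_tR_t\hat r_t+O(\omega_t).$$

The second derivatives of $G_t$ are bounded and $J_t=R_tM_t$. So the constraint of (LM) gives $R_t\hat r_t=e_t-J_t\delta+O(\omega_t)$. Substituting into the second equation of (A.10) yields

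$$
\langle J_t^\top W_t(e_t-J_t\delta)\rangle=O(\langle\omega_t\rangle)=O_p(1/N),
$$

where the last step uses part 1. By (A.9), $\delta=\zeta(W)+O_p(1/N)$. Now apply (A.8).

**Proof of part 3.** With one product, $R=(1,f)$, where $f$ is the lost share. By (A.10), the arrival residual is $\nu_t$ and the share residual is $\hat f_t\nu_t$, where $\hat f_t$ is the imputed lost share. The arrival intercept gives $\langle\nu_t\rangle=0$.

Let $\hat e_t=y_t-F_t(\hat\theta)$. Both residuals move $G_t$ in the direction of the sign of $\nu_t$. Hence $\nu_t$ has the sign of $\hat e_t$, and $|\nu_t|\le|\hat e_t|$.

Suppose $N$ is fixed and $N\mu_t^*\le1/4$. Then $y_t\ge F_t^*+\ln2$ in every bin. For $\hat\theta$ in a fixed neighborhood of $\theta^*$, all $\nu_t$ would be positive, which contradicts $\langle\nu_t\rangle=0$. So no optimum lies in that neighborhood.

Now suppose $N\to\infty$ and $\liminf T/N>0$. By part 2, $\delta=O_p(1/N)$. With $f=q_{\emptyset t}(\hat\beta)$, Taylor expansion gives

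$$\hat f_t\nu_t=f\nu_t-f^2(1-f)\nu_t^2+O(|\nu_t|^3),\qquad
\hat e_t=(1+f^2)\nu_t-\tfrac32f^3(1-f)\nu_t^2+O(|\nu_t|^3).$$

Inverting the second relation,

$$
\nu_t=\frac{\hat e_t}{1+f^2}+\chi(f)\hat e_t^2+O(|\hat e_t|^3),\qquad\chi(f)=\frac{3f^3(1-f)}{2(1+f^2)^3}.
$$

Substitute $\hat e_t=e_t-J_t\delta+O(\|\delta\|^2)$ and $f=q^*_{\emptyset t}+O(\|\delta\|)$, and average over $t$. The moment bounds following (A.9) give

$$
\langle W_tJ_t\rangle\delta=\langle W_tx_t\rangle+\big\langle(\chi(q^*_{\emptyset t})-W_t/2)\,x_t^2\big\rangle+o_p(1/N).
$$

The arrival-intercept column of $J_t$ equals one, so $\langle W_tx_t\rangle=\langle W_tJ_t\rangle\zeta(W)$. Under Poisson arrivals, $Nx_t^2$ has mean $1/\mu_t^*$ and bounded variance. Hence

$$
N\langle W_tJ_t\rangle(\delta-\zeta(W))\to\mathbb E\big[(\chi(q^*_{\emptyset t})-W_t/2)/\mu_t^*\big]
$$

in probability. This limit is negative, because $3f^3(1-f)<1$ on $[0,1]$. Together with (A.8), it rules out the centered limit. □

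### A.6. Proof of Theorem 4

Subtract from the objective of (LM-P) its value at $\theta^*$, and divide by $NT$. The result is

$$
Z(\theta)=\Big\langle\sum_m\ell_{mt}(\Delta_{mt}(\theta))\Big\rangle,\qquad
\ell_{mt}(x)=\mu^*_{mt}(e^x-1-x)-\varepsilon_{mt}x.
$$

**Truncation.** For $L\ge1$, let $x^L$ be $x$ clipped to $[-L,L]$. Put $\bar s=s_{mt}/N\ge0$ and $\mu=\mu^*_{mt}$, so that $\ell(x)=\mu(e^x-1)-\bar sx$.

For $x<-L$ we have $\ell(x)-\ell(-L)\ge-\mu e^{-L}$. For $x>L$ we have

$$\ell(x)-\ell(L)\ge\tfrac12\mu e^L(x-L)^2-\bar s(x-L)\ge-\frac{\bar s^2e^{-L}}{2\mu}.$$

Therefore

$$
Z(\theta)\ge\Big\langle\sum_m\mu^*_{mt}\big(e^{\Delta^L_{mt}}-1-\Delta^L_{mt}\big)\Big\rangle-\sup_\theta\big|\langle\varepsilon_t^\top\Delta_t^L(\theta)\rangle\big|-e^{-L}\,\Xi, \tag{A.11}
$$

where $\Xi\ge0$ does not depend on $\theta$ or $L$ and has bounded mean.

**The supremum vanishes.** Fix $L$ and $a>0$. The quantity $e^{-F_{mt}(\theta)}$ is a sum of a bounded number of exponentials of linear forms in $\theta$. The clipped value $\Delta^L_{mt}$ is a Lipschitz function of this sum, and is constant once the sum exceeds a fixed bound. So the position of each linear form relative to a bounded number of thresholds determines $\Delta_{mt}^L$ to within $a$.

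These thresholds define $O(T)$ hyperplanes, which cut $\mathbb R^{k+l}$ into $O(T^{k+l})$ pieces. Choose one point in each piece. Symmetrization and the sub-Gaussian maximal inequality (Boucheron et al. 2013, Section 2.5), applied to these points, give

$$
\mathbb E\sup_\theta\big|\langle\varepsilon_t^\top\Delta^L_t(\theta)\rangle\big|\le C_{L,a}\sqrt{\frac{\ln(T+1)}{NT}}+Ca.
$$

The first term tends to zero in both regimes, and $a$ is arbitrary.

**Consistency.** Fix $\eta>0$. By Lemma 3, on $\|\theta-\theta^*\|\ge\eta$ the first term of (A.11) is at least a positive constant that does not depend on $L$. Taking $L$ large shows that $Z$ is positive on this whole region with probability tending to one. Since $Z(\theta^*)=0$, an optimum exists and all optima lie within $\eta$ of $\theta^*$.

**Limit law.** The gradient of $Z$ at $\theta^*$ is $-\langle J_t^\top\varepsilon_t\rangle$. Its Hessian at $\theta$ is

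$$
\Big\langle\sum_m\mu_{mt}(\theta)\nabla F_{mt}\nabla F_{mt}^\top+\big(\mu_{mt}(\theta)-\mu^*_{mt}-\varepsilon_{mt}\big)\nabla^2F_{mt}\Big\rangle.
$$

The first three derivatives of $F$ are bounded. So the Hessian equals $\langle J_t^\top D_tJ_t\rangle+o_p(1)$, uniformly on shrinking neighborhoods of $\theta^*$. The first-order condition gives $\tilde\theta-\theta^*=\zeta(D)+o_p((NT)^{-1/2})$, and (A.8) applies.

**Efficiency.** Under Poisson arrivals the sales are independent Poisson variables, so $\Sigma_t=D_t$. Then $V(D)$ is the inverse of $\mathcal I=\lim\langle J_t^\top D_tJ_t\rangle$, the Fisher information per bin and unit of time. Put

$$\mathcal J=\lim\langle J_t^\top W_tJ_t\rangle,\qquad \Phi_t=W_tJ_t\mathcal J^{-1}-D_tJ_t\mathcal I^{-1}.$$

Expanding the product shows that

$$V(W)-V(D)=\lim\langle\Phi_t^\top D_t^{-1}\Phi_t\rangle\succeq0.$$

Equality holds exactly when $\Phi_t=0$ in every bin (almost surely in regime (G)). This is the stated condition, since $W_tJ_t=D_tJ_tK$ forces $K=\mathcal I^{-1}\mathcal J$. □
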